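# Capacity-Constrained Optimal Production Transport in Subquadratic Time: Algorithm and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal production transport model of Fan, Wu and Wu, production varies between given bounds and every route has a capacity. The capacities can force an optimal plan to use a constant fraction of all routes. We consider $N$ producers and $N$ consumers in fixed dimension $d$, with squared Euclidean cost, capacities of product form, and integer data of polynomial size. For every fixed $\varepsilon>0$, we give a deterministic algorithm that solves each feasible instance exactly in time $O(N^{2-2/(d+2)+\varepsilon})$. This is $O(N^{4/3+\varepsilon})$ on the line and $O(N^{3/2+\varepsilon})$ in the plane. The algorithm returns the optimal value, optimal prices, an optimal production plan, and a compact description of an optimal transport plan. Conversely, $O(\log N)$ computations of optimal prices solve batched halfspace range counting in dimension $d+1$ for integer data of polynomial size. The classical bound for that problem has the same exponent $2-2/(d+2)$.

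## 1. Introduction

Optimal transport (OT) began with Monge's problem of moving earth. Kantorovich [17] made it a linear program whose dual variables are prices. Two further features matter in economic use: routes have capacities, as studied by Korman and McCann [18], and factories can adjust their output. Fan, Wu and Wu [12] combined them in the optimal production transport (OPT) model. With producers at $x_1,\dots,x_N$ and consumers at $y_1,\dots,y_N$ in $\mathbb R^d$, we study

$$
\begin{gathered}
\min_{\gamma,u}\ \sum_{i,j}|x_i-y_j|^2\gamma_{ij}+\sum_i p_iu_i\\
\text{s.t. }\ \sum_j\gamma_{ij}=u_i,\quad \sum_i\gamma_{ij}=v_j,\quad 0\le\gamma_{ij}\le a_ib_j,\quad \hat u_i\le u_i\le\overline u_i .
\end{gathered}\tag{1.1}
$$

Product capacities and quadratic costs are also the choices made in the one- and two-dimensional experiments of [12]. The case $\hat u=\overline u$ is capacity-constrained OT. *Optimal prices* are maximizers of the dual objective

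$$
\sum_jv_j\psi_j+\sum_i\min_{\hat u_i\le u\le\overline u_i}(p_i-\phi_i)u-\sum_{i,j}a_ib_j\big(\psi_j-\phi_i-|x_i-y_j|^2\big)_+ . \tag{1.2}
$$

**Assumption (A).** The dimension $d\ge1$ and an exponent $A$ are fixed. All data are integers of absolute value at most $N^A$, the factors $a_i,b_j$ are nonnegative, and (1.1) is feasible. Running times refer to a RAM with $O(\log N)$-bit words.

Iterative Bregman projections [3], the double regularization method [20] and the generalized alternating Sinkhorn algorithms [12] solve regularized problems with order $N^2$ operations per iteration. General minimum-cost flow algorithms [6, 10, 21] solve (1.1) exactly in time $N^{2+o(1)}$, and subquadratic working memory is possible [7]. These methods all examine every route. Geometric algorithms such as [1, 15] treat routes without capacities, where some optimal plan is a forest. To our knowledge, no exact subquadratic algorithm for (1.1) was known, even for $d=1$.

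We prove that under (A), problem (1.1) can be solved exactly and deterministically in time $O(N^{2-2/(d+2)+\varepsilon})$ (Theorem 4.1). We also prove that computing optimal prices is, up to a logarithm, at least as hard as batched halfspace range counting in $\mathbb R^{d+1}$ with integer data of polynomial size (Theorem 5.1).

The algorithm faces two difficulties. (1) It must rarely revise a vertex. One row sum of a plan is a range query, so only about $N$ of them are affordable in total, although each price change affects $N$ routes. (2) The network cannot be compressed in the usual way. Replacing a complete bipartite subgraph by a star, as in [13], loses the capacities of the individual routes.

For difficulty (1), we smooth the dual problem at both capacity bounds, in the spirit of [12, 20], but each route receives its own mixture of temperatures. The mixture is read off from a constant number of partitions of the vertices. When a cluster has a sparse cut, we split it and heat the routes across the cut. A single energy inequality then bounds all revisions. For difficulty (2), stars are used only to approximate the *undirected* weights that control the splitting. The flow itself is tracked by range queries.

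Several ingredients come from earlier work. Descent along minimum-ratio cuts, and the dynamic structures that support it, are due to van den Brand et al. [5]. Limiting the number of revisions through a total barrier weight of order $N$ is an idea from [6]. Charging sparse cuts to their smaller sides follows [16], and the range searching is classical [4, 9, 19]. The new parts are the regularization, its energy inequality, and its evaluation without enumerating routes.

Section 2 introduces the regularized model. Section 3 presents the algorithm, its convergence analysis and its implementation. Section 4 proves the complexity bound, Section 5 proves the converse reduction, and Section 6 concludes.

## 2. Multiple Temperature OPT Model

### 2.1. Network Form

A *geometric network* has a vertex set $V$ of size $n$, demands $h\in\mathbb Z^V$, and a fixed number of arc families. A family gives each vertex $i$ integers $a_i,b_i\ge0$ with $a_ib_i=0$, integers $c_i^\pm$, and vectors $x_i,y_i\in\mathbb Z^d$. For each $i\neq j$ it contains an arc $e=(i,j)$ with capacity and cost

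$$\eta_e=a_ib_j,\qquad c_e=c_i^++c_j^-+\langle x_i,y_j\rangle .$$

All these integers are polynomially bounded. We assume that some flow $0\le f\le\eta$ has net inflow $h$. By linear programming duality, the minimum cost is $-F^*$, where $F^*$ is the minimum of

$$F(\phi)=\sum_e\eta_e(z_e)_+-\langle h,\phi\rangle,\qquad z_e=\phi_j-\phi_i-c_e . \tag{2.1}$$

Problem (1.1) has this form with $n=2N+1$. The routes are one family. A second family joins a root $o$ to each producer $i$, with capacity $\overline u_i-\hat u_i$ and cost $p_i$. The demands are $-\hat u_i$ at producers, $v_j$ at consumers, and the balancing amount at $o$. With $\phi_o=0$, the objective (1.2) equals $\sum_ip_i\hat u_i-F$.

Let $c_0=\max_e|c_e|$. Shortest-path distances in an optimal residual network give a minimizer of oscillation at most $nc_0$. Fix a vertex $o$ and add arcs $(o,i)$ and $(i,o)$ of capacity $1$ and cost $nc_0$. This adds $\sum_i(|\phi_i-\phi_o|-nc_0)_+$ to $F$. It preserves $F^*$, and every new minimizer is an old one. We work with the enlarged network.

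Let $W=n^{O(1)}$ be a power of two that exceeds $2n$, $\sum_e\eta_e$, $\max_e|c_e|$ and $F(0)-F^*$. Then

$$F(\phi)-F^*\le2W\quad\Longrightarrow\quad\max\phi-\min\phi\le6W. \tag{2.2}$$

### 2.2. Regularization

Fix a sufficiently small $\delta>0$, and let $B$ be the power of two in $(n^\delta/2,n^\delta]$. Implied constants may depend on $d$, $\delta$, the number of families and the polynomial bound on the data. However, **exponents in $B^{O(1)}$ are absolute**. We take $n$ large, so any constant or $n^{o(1)}$ factor is smaller than $B$.

Put $\ell_k=W^{-4}B^k$. Let $K$ be least with $\ell_K\ge W^2$, and let $q$ be least with $B^q\ge W^4\ell_K$. Both are constants.

The regularization depends on the following data.

- For each *scale* $0\le k<K$ there are $q$ partitions of $V$ into *clusters*. At scale $K$ there is one partition, whose only cluster is always $V$. We order the partitions by increasing scale and write $\ell(s)=\ell_k$ if partition $s$ has scale $k$.
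- Each vertex has a *level* $\nu_i\in\{0,\dots,I\}$, where $I=\lceil\log_28n\rceil$.

For $e=(i,j)$, let $s(e)$ be the first partition in which $i$ and $j$ share a cluster. For $k<K$, let $\operatorname{sep}_k(e)$ count the partitions of scale $k$ that separate them. Set

$$\pi_k(e)=B^{\operatorname{sep}_k(e)-q}\in(0,1],\qquad \lambda_e=1-\frac{\nu_i+\nu_j}{4I}\in[\tfrac12,1].$$

For $t\in[0,1)$, define the *temperature* $T_e(t)=\lambda_e\ell_{k+1}$, where $k$ is the largest scale with $\pi_k(e)>t$. If there is none, set $T_e(t)=\lambda_e\ell_0$. Using the profiles

$$r(z,T)=\tfrac12\Big(1+\frac{|z|}T\Big)^{-q-1},\qquad \chi(z,T)=\frac{T+|z|}{q}\,r(z,T),$$

define

$$
\Psi_e=\eta_e\int_0^1\chi(z_e,T_e(t))\,dt,\qquad r_e=\eta_e\int_0^1r(z_e,T_e(t))\,dt,\qquad w_{e,k}=\eta_e\pi_k(e)\,\chi(z_e,\lambda_e\ell_{k+1}).
$$

The regularized objective is $\Phi=F+\Psi$, where $\Psi=\sum_e\Psi_e$. It is continuously differentiable in $\phi$. Its gradient $g$ is the *excess*, meaning net inflow minus $h$, of the flow

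$$f_e=r_e\ \text{ if }z_e\le0,\qquad f_e=\eta_e-r_e\ \text{ if }z_e\ge0 .$$

Thus $r_e\le\eta_e/2$ is the distance from $f_e$ to the nearer capacity bound.

**Lemma 2.1.** *Every arc has the following properties.*

(a) *$r_e|z_e|\le q\Psi_e$ and $r_e\,\ell(s(e))\le2q\Psi_e$.*

(b) *$w_{e,k}\le\Psi_e$ and $w_{e,k}\le B^2\ell_kr_e+\eta_eW^{-4}$.*

(c) *Raising $\operatorname{sep}_k(e)$ by one increases $\Psi_e$ by at most $Bw_{e,k}$. Raising the level of an endpoint by one decreases $\Psi_e$ by at least $\Psi_e/(4I)$.*

(d) *Suppose that $z_e$ changes by at most $\theta(\ell(s(e))+|z_e|)$, with $\theta$ small. Then $f_e$ changes by $O(\theta r_e)$, and $r_e,\Psi_e$ change by factors $1+O(\theta)$. So does $w_{e,k}$ if $\ell_k\ge\ell(s(e))$.*

*Proof.* If $T_e(t)=\lambda_e\ell_k$, then either $k=K$ or $\pi_k(e)\le t<1$. In both cases some partition of scale $k$ keeps the endpoints together. Hence $T_e(t)\ge\ell(s(e))/2$, and (a) follows from $q\chi=(T+|z|)r$. In (d), each relevant quantity $T+|z_e|$ changes by a factor $1+O(\theta)$, and $|\partial_zr|=(q+1)r/(T+|z|)$. This gives (d).

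The functions $r$, $\chi$ and $\chi/T$ are nondecreasing in $T$. Put $T=\lambda_e\ell_{k+1}$. Since $T_e(t)\ge T$ for $t<\pi_k(e)$, we have $w_{e,k}\le\Psi_e$ and $\eta_e\pi_k(e)r(z_e,T)\le r_e$. If $T+|z_e|\le BT$, then $\chi(z_e,T)\le B^2\ell_kr(z_e,T)$. Otherwise $\chi(z_e,T)\le\ell_KB^{-q}\le W^{-4}$. This proves (b).

Raising $\operatorname{sep}_k(e)$ changes $T_e(t)$ only for $t<B\pi_k(e)$, and any changed value equals $T$. Raising a level multiplies all temperatures by a factor of at most $1-1/(4I)$. This proves (c). ∎

## 3. Cluster Descent Algorithm

### 3.1. The Algorithm

We use the following result of van den Brand, Chen, Kyng, Liu, Meierhans, Probst Gutenberg and Sachdeva [5, Sections 4 and 5]. Here $\operatorname{cap}(S)$ is the capacity of the edges leaving $S$.

**Theorem 3.1** ([5]). *Consider an undirected graph with at most $M$ vertices and edges and polynomially bounded capacities. It undergoes at most $M$ operations, which include vertex insertions, edge insertions and edge deletions. For some $\alpha=M^{o(1)}$, each of the following can be done deterministically in total time $M^{1+o(1)}$.*

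(a) *Maintain explicitly a capacitated tree whose vertices include those of the graph. For any two disjoint vertex sets of the graph, the minimum cut in the tree is between $1$ and $\alpha$ times the minimum cut in the graph.*

(b) *Maintain a zero-sum vertex vector $\tilde g$ under transfers between two vertices, and a potential vector whose entries can be queried. After each operation, return numbers $\Delta,\sigma\geq0$ such that an implicitly stored set $S$ satisfies*

$$\tilde g(S)=-\Delta,\qquad\operatorname{cap}(S)\le\sigma,\qquad|\tilde g(S')|\le\alpha\frac\Delta\sigma\operatorname{cap}(S')\ \text{ for all }S'.$$

*A further operation, a toggle, adds $t\mathbf 1_S$ to the potential, up to a constant, for a given $0<t\le1/\sigma$. It returns a list of edges. The list includes every edge whose capacity times potential difference has changed by at least $1$ since the edge was inserted or last listed.*

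For a disconnected graph, (a) gives a forest with the same components and the same guarantee inside each component, after doubling $\alpha$. To see this, join a new vertex to all others by edges of sufficiently small inverse-polynomial capacity. Then discard the tree edges lighter than every possible original edge.

One *phase* of our algorithm receives $\phi$ and $G\in[1/W,W]$ with $F(\phi)-F^*\le G$. Let $\mu$ be the power of two in $(G/(2nB^3),\,G/(nB^3)]$, and set

$$\kappa=B^{-3},\qquad\rho=B^{-7},\qquad m_i=2^{\nu_i}\mu,\qquad\deg(i)=\sum_{e\ni i}\Psi_e .$$

We call $m_i$ the *mass* and $\deg(i)$ the *load* of $i$. For disjoint $S,S'$, the quantities $w_k(S,S')$ and $r(S,S')$ are sums over arcs between them in either direction.

Each cluster $C$ has an auxiliary node, its *hub*, with a price $\phi_C$. The *star graph* $H$ joins each vertex $i$ to the hub of its cluster in each partition $s$, by an edge of capacity $m_i/\ell(s)$. From now on, $\operatorname{cap}$ refers to $H$, and excess vectors are zero at hubs.

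The *record* of $i$ stores its level, the names of its clusters, and one offset $o_{i,s}$ per partition. The offset is the value of $\phi_i-\phi_C$ when the record was written. The *drift* of the corresponding edge of $H$ is $|\phi_i-\phi_C-o_{i,s}|$. To *renew* $i$ is to write a new record and reinsert its edges in $H$.

For $e=(i,j)$ and $s=s(e)$, round $o_{j,s}-o_{i,s}-c_e$ to a multiple $\bar z_e$ of $\rho\ell_0$ with at most $\log_2(1/\rho)+1$ significant bits. Evaluate the formulas of Section 2 at $\bar z_e$ to obtain $\bar f_e,\bar\Psi_e,\bar w_{e,k}$, rounding their ratios to $\eta_e$ to $O(\log n)$ bits. These values depend only on the two records.

Suppose that all drifts are at most $3\rho\ell(s)$ and that $F(\phi)-F^*\le2W$. Then $|\bar z_e-z_e|\le8\rho(\ell(s(e))+|z_e|)$. By (2.2), the ratios of $r_e,\Psi_e,w_{e,k}$ to $\eta_e$ are at least $n^{-O(1)}$, so the last rounding is harmless. Lemma 2.1(d) gives

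$$|\bar f_e-f_e|=O(\rho r_e),\qquad\tfrac12\Psi_e\le\bar\Psi_e\le2\Psi_e,\qquad\tfrac12w_{e,k}\le\bar w_{e,k}\le2w_{e,k}, \tag{3.1}$$

where the last estimate requires $\ell_k\ge\ell(s(e))$. Let $\bar g$ be the excess of $\bar f$. Section 3.3 implements three subroutines, with $\alpha=n^{o(1)}$.

- **(S1)** Maintain estimates with $\frac12\deg(i)-\mu\le\widetilde{\deg}(i)\le2\deg(i)$.
- **(S2)** Maintain a vector $\tilde g$ with $|\tilde g(S)-\bar g(S)|\le\rho\operatorname{cap}(S)$ for every node set $S$ of $H$.
- **(S3)** Find a cluster of some scale $k<K$ and a division into nonempty sets $S,S'$ with $w_k(S,S')\le\min\{m(S),m(S')\}$, and list the lighter part. Otherwise, certify that every division of every such cluster satisfies $w_k(S,S')\ge\min\{m(S),m(S')\}/(16\alpha)$.

We apply Theorem 3.1(b) to $H$ and $\tilde g$. One unit of potential represents a price change of $\rho\mu$.

**Algorithm I (one phase).**

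1. Make all partitions trivial and all levels zero. Write all records.
2. *Cooling.* While some $i$ has $\widetilde\deg(i)>2B^3m_i$, raise $\nu_i$ by one and renew $i$.
3. *Splitting.* If (S3) finds a division, move the vertices of the lighter part to a new cluster one at a time, renewing each. Then go to line 2.
4. Obtain $\Delta,\sigma$. If $\Delta=0$ or $\Delta<\kappa\sigma$, return $\phi$.
5. *Descent.* Toggle with the power of two $t\in(1/(2\sigma),1/\sigma]$. Renew the vertex of each listed edge whose drift exceeds $\rho\ell(s)$. Go to line 2.

A toggle changes a drift by at most $\rho\mu\ell(s)/m_i\le\rho\ell(s)$. An edge is listed once its change since the last listing or insertion reaches that amount. Hence drifts are at most $2\rho\ell(s)$ before each toggle and at most $3\rho\ell(s)$ at all times. When line 2 ends, (S1) gives

$$\deg(i)\le6B^3m_i\quad\text{for all }i. \tag{3.2}$$

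### 3.2. Convergence Analysis

The two results of this subsection are as follows.

**Theorem 3.2.** *Algorithm I terminates, and its output satisfies $F(\phi)-F^*\le(1-\frac1{4q})G$.*

**Theorem 3.3.** *Algorithm I performs at most $nB^{O(1)}$ toggles. If $\deg^-(i)$ and $\deg^+(i)$ denote the loads before and after a renewal, then*

$$\sum_{\mathrm{renewals}}\big(\mu+\deg^-(i)+\deg^+(i)\big)\le\mu nB^{O(1)}. \tag{3.3}$$

We need two lemmas. They are proved by a joint induction over the execution, since the second supplies the bound on $F-F^*$ used in (3.1).

**Lemma 3.4.** *At line 4, let $S$ be a nonempty proper node set of $H$. Suppose that the prices in $S$ are raised by $t'$, where $0\le t'\operatorname{cap}(S)\le\rho\mu$. Then the resulting gradient satisfies*

$$|g(S)-\tilde g(S)|\le\tfrac\kappa2\operatorname{cap}(S).$$

*In particular, each toggle decreases $\Phi$ by at least $\kappa\rho\mu/4$.*

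*Proof.* Only arcs crossing $S$ contribute to $g(S)-\bar g(S)$. The endpoints of such an arc $e$ share a hub in partition $s(e)$. One of their two edges to that hub therefore crosses $S$. Charge $e$ to this edge, and note that $t'\le\rho\ell(s(e))$.

By (3.1) and Lemma 2.1(a),(d), the error on $e$ is $O(\rho\Psi_e/\ell(s(e)))$. By (3.2), the total charged to the edge of vertex $i$ in partition $s$ is $O(\rho B^3m_i/\ell(s))$. Together with (S2), this bounds the error by $O(B^{-4})\operatorname{cap}(S)$.

During a toggle, the derivative of $\Phi$ is thus at most $-\Delta+\kappa\sigma/2\le-\kappa\sigma/2$. The price increment is at least $\rho\mu/(2\sigma)$. ∎

**Lemma 3.5 (energy inequality).** *Let $\mathcal D$ and $\mathcal R$ be the total decreases of $\Phi$ caused so far by toggles and by coolings, respectively. After every toggle, cooling and completed split,*

$$F(\phi)-F^*+\Psi+\mathcal D+\tfrac12\mathcal R\le(1+2/B)G. \tag{3.4}$$

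*Moreover, $m(V)\le G$, and no level exceeds $I$.*

*Proof.* Initially $\Psi\le W(\ell_0+B^{-q}\ell_K)\le2W^{-3}\le G/B$.

A vertex is cooled only if $B^3m_i<\deg(i)$. By induction, $\deg(i)\le\Psi\le2G<4nB^3\mu$, so its new level is at most $I$. Cooling adds $m_i$ to the total mass. By Lemma 2.1(c), it lowers $\Phi$ by at least $\deg(i)/(4I)\ge B^3m_i/(4I)$. Consequently

$$m(V)\le n\mu+4I\mathcal R/B^3\le G/B^3+\mathcal R/(2B^2). \tag{3.5}$$

By Lemma 2.1(c) and (S3), a split increases $\Phi$ by at most $B\min\{m(S),m(S')\}$. This minimum is at most the mass of the part with fewer vertices. A vertex lies in that part at most $\log_2n$ times per partition, and masses never decrease. Hence

$$\sum_{\mathrm{splits}}\min\{m(S),m(S')\}\le qK\log_2n\cdot m(V)\le B\,m(V). \tag{3.6}$$

By (3.5), all splits together increase $\Phi$ by at most $G/B+\mathcal R/2$. Adding up the changes of $\Phi$ proves (3.4). It follows that $\mathcal R\le4G$, and (3.5) gives $m(V)\le G$. ∎

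*Proof of Theorem 3.3.* Lemmas 3.4 and 3.5 bound the number of toggles by $8G/(\kappa\rho\mu)\le16nB^{13}$. We consider the three kinds of renewal.

In line 2, we have $\mu\le\deg^-(i)$ and $\deg^+(i)\le\deg^-(i)$. These loads sum to at most $4I\mathcal R\le16IG$.

In line 3, each arc gains at most one separation at any intermediate stage. By Lemma 2.1(b),(c) and (3.2), loads remain $O(B^4m_i)$. By (3.6), the renewed masses sum to at most $BG$.

In line 5, loads at most double. Sum capacity times absolute price movement over the edges of $H$. Each toggle contributes at most $\rho\mu$. A renewal of $i$ requires a contribution of at least $\rho m_i$ from its edges since its previous record. The renewed masses therefore sum to at most $\mu$ times the number of toggles.

Since $G\le2nB^3\mu$, these estimates prove (3.3). ∎

*Proof of Theorem 3.2.* The numbers of toggles, splits and coolings are bounded, so the algorithm stops. At that time, Theorem 3.1(b) and Lemma 3.4 give $|g(S)|\le2\alpha\kappa\operatorname{cap}(S)$ for all $S$.

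By the max-flow min-cut theorem, $g$ is the net inflow of a flow on $H$ that uses at most a fraction $2\alpha\kappa$ of each capacity. Since $g$ vanishes at hubs, we can write $g=\sum_sg^s$, where

$$|g^s_i|\le2\alpha\kappa m_i/\ell(s),\qquad g^s(C)=0\ \text{ for each cluster }C\text{ of }s.$$

Let $s$ have scale $k<K$, and divide one of its clusters into $S,S'$. We have $W^{-3}\le\mu/(32\alpha)$, so (S3) and Lemma 2.1(b) imply

$$B^2\ell_k\,r(S,S')\ge\frac{\min\{m(S),m(S')\}}{32\alpha}.$$

It follows that

$$|g^s(S)|\le\frac{64\alpha^2}{B}\,r(S,S')\le\frac{r(S,S')}{qK}.$$

By max-flow min-cut again, $g^s$ can be cancelled by changing each $f_e$ by at most $r_e/(qK)$.

Do this for all $qK$ partitions below scale $K$. We obtain $f'$ with $|f'_e-f_e|\le r_e$, and hence $0\le f'\le\eta$. Its excess $g'$ is the term of scale $K$. Thus $g'$ sums to zero and $\|g'\|_1\le G/W^2$.

For a minimizer $\phi^*$,

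$$F^*\ge\sum_ef'_ez_e(\phi^*)-\langle h,\phi^*\rangle=\sum_ef'_ez_e(\phi)-\langle h,\phi\rangle+\langle g',\phi^*-\phi\rangle .$$

Write $E=F(\phi)-F^*$. By (2.2) and Lemma 2.1(a),

$$E\le\sum_e\big(\eta_e(z_e)_+-f'_ez_e\big)+\frac{12G}W\le2\sum_er_e|z_e|+\frac GB\le2q\Psi+\frac GB .$$

On the other hand, (3.4) gives $E+\Psi\le(1+2/B)G$. Eliminating $\Psi$ yields

$$E\le\Big(1-\frac1{2q+1}+\frac3B\Big)G\le\Big(1-\frac1{4q}\Big)G. \qquad∎$$

### 3.3. Implementation

**Theorem 3.6.** *Algorithm I can be implemented deterministically in time $n^{2-2/(d+2)}B^{O(1)}$.*

The geometry enters through the following standard structure, whose construction is recalled in Appendix A.

**Lemma 3.7.** *Consider at most $M$ insertions and deletions of records, each with a constant number of coordinates. A query is a conjunction of a constant number of linear inequalities, each involving at most $d+1$ coordinates. For some $Q=O(M^{d/(d+2)+\delta})$, one can maintain canonical sets of records, deterministically and in total time $O(MQ)$, with these properties.*

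- *Each record ever belongs to at most $Q$ sets.*
- *Once created, a set changes only by losing deleted records.*
- *In time $O(Q)$, the current records satisfying a query can be returned as a disjoint union of at most $Q$ sets.*

*Proof of Theorem 3.6.* By (3.3), there are $M=nB^{O(1)}$ records in total, so $Q=n^{d/(d+2)}B^{O(1)}$.

**Step 1: types.** Given the record of $i$, the *type* of an arc between $i$ and $j$ specifies:

- its family and direction;
- the two levels;
- the result ($<$, $=$ or $>$) of comparing the cluster names in each partition;
- the value $\bar z_e$.

There are $Y\le B^9$ types. The type determines $s(e)$ and the ratios of $\bar f_e,\bar\Psi_e,\bar w_{e,k}$ to $\eta_e$.

Include the geometric data and the numbers $o_{j,s}+c_j^+$ and $o_{j,s}-c_j^-$ in the record of $j$. For $e=(i,j)$, fixing $\bar z_e$ imposes two linear inequalities on the $d+1$ coordinates $(y_j,\,o_{j,s}-c_j^-)$. The other direction is symmetric. Thus the vertices $j$ with a given type are found by one query. So are those with given types relative to two different records of $i$.

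Every canonical set stores the sums of the capacity factors of its members. The initial vector $\tilde g=\bar g$ therefore takes $nY$ queries.

**Step 2: counters.** A *counter* is a number watched by several records. Each watcher has a fixed nonnegative factor and caches the product of its factor with the counter. The cache is corrected whenever its error exceeds a threshold.

Two heaps, keyed by the counter values at which corrections become due, handle each change or correction in time $O(\log n)$. The number of corrections is at most the total variation of all watched products divided by the threshold. Let $\tau$ be the largest power of two not exceeding $\rho\mu/(8QY)$.

**Step 3: subroutine (S2).** Each canonical set has a counter for each family, direction and partition $s$. Its members watch this counter with their capacity factors and with threshold $\tau/\ell(s)$.

To renew $i$, first correct all its caches and delete its old record. Then make one query for each pair consisting of an old type and a new type. On a returned set $X$, the flow $\bar f_e$ between $i$ and $j\in X$ changes by a common multiple of the capacity factor of $j$. Let $s$ be the earlier of the old and new partitions $s(e)$. All of $X$ lies in a single cluster $C$ of $s$.

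Add the common multiple, with the sign of the change in the excess of $j$, to the corresponding counter of $X$. In $\tilde g$, transfer the total change between $i$ and the hub of $C$. Each later cache correction passes the corresponding amount from that hub to its watcher.

The difference $\tilde g-\bar g$ is then the net inflow of a flow on $H$. This flow is at most $QY\tau/\ell(s)\le\rho\mu/\ell(s)$ on each edge of partition $s$, which proves (S2).

A renewal does not change $z_e$, so the true flows before and after it satisfy $|f_e^+-f_e^-|\le r_e^-+r_e^+$. By (3.1) and Lemma 2.1(a),

$$\ell(s)\,|\bar f_e^+-\bar f_e^-|=O(\Psi_e^-+\Psi_e^+).$$

By (3.3), the number of corrections is therefore at most $\mu nB^{O(1)}/\tau=nQB^{O(1)}$.

**Step 4: subroutine (S1).** Just before a record is inserted, it makes one query for each type and becomes a *guest* of each returned set. For each canonical set and type, the surviving members and guests form a complete bipartite graph $\beta$. Every arc lies in exactly one such graph, with its younger endpoint record as the guest. Every record lies in at most $2QY$ of them.

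Consider the weights $\bar\Psi$, or the weights $\bar w_k$ if the type keeps the endpoints together in a partition of scale $k$. These weights have product form on $\beta$. Let $L_{i,\beta}$ be the total weight of the arcs of $\beta$ at $i$. It is the capacity factor of $i$ times a number common to its side, so a counter tracks it with threshold $\tau$. Subtracting $\tau$ from the cache and taking the positive part gives

$$\max\{0,L_{i,\beta}-2\tau\}\le\tilde L_{i,\beta}\le L_{i,\beta}.$$

A renewal of $i$ causes total variation $O(\deg^-(i)+\deg^+(i))$ in these quantities. There are again at most $nQB^{O(1)}$ corrections.

For the weights $\bar\Psi$, set $\widetilde\deg(i)=\sum_\beta\tilde L_{i,\beta}$. Then (S1) follows from (3.1).

**Step 5: a graph for (S3).** Fix a partition $s$ of scale $k<K$. Use the weights $\bar w_k$ and those $\beta$ whose type keeps the endpoints together in $s$. If both sides of $\beta$ are nonempty, they lie in one cluster. Otherwise all $L_{i,\beta}$ vanish.

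Build an undirected graph $\Gamma_s$ on the vertices, the hubs of $s$, and one node for each $\beta$. It has three kinds of edge:

- $i$ to $\beta$, with capacity $\tilde L_{i,\beta}$;
- $\beta$ to its hub, with capacity $\sum_i(L_{i,\beta}-\tilde L_{i,\beta})$;
- $i$ to its hub, with capacity $m_i/B$.

Edges of capacity zero are omitted. The clusters correspond to the nontrivial components of $\Gamma_s$. We claim that every division $S,S'$ of a cluster satisfies

$$\tfrac12w_k(S,S')\le\operatorname{mincut}_{\Gamma_s}(S,S')\le4w_k(S,S')+\tfrac2B\min\{m(S),m(S')\}. \tag{3.7}$$

First place the hub on the side of $S'$. Write $L_\beta(S)=\sum_{i\in S}L_{i,\beta}$, and define $\tilde L_\beta(S)$ similarly. The total capacity at node $\beta$ is $L_\beta(V)$. Its optimal placement therefore contributes

$$\min\{\tilde L_\beta(S),\,L_\beta(V)-\tilde L_\beta(S)\}.$$

Removing the tildes changes the sum of these contributions by at most $4QY\tau|S|\le m(S)/B$.

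Let $\xi,\zeta$ be the fractions of the capacity factors on the two sides of $\beta$ that belong to $S$. In units of the total weight of $\beta$, the contribution without tildes is $\min\{\xi+\zeta,\,2-\xi-\zeta\}$. The weight of the arcs actually crossing is $\xi+\zeta-2\xi\zeta$. For $\xi,\zeta\in[0,1]$, the first number lies between one and two times the second.

The edges from $S$ to the hub contribute $m(S)/B$. So the best cut with this hub position lies between $\bar w_k(S,S')$ and $2\bar w_k(S,S')+2m(S)/B$. Minimizing over the two hub positions and applying (3.1) proves (3.7).

**Step 6: subroutine (S3).** Maintain the forest of Theorem 3.1(a) for each $\Gamma_s$. Give vertices of $V$ their masses and all other nodes mass zero. In each tree that has changed, take a weighted centroid as root. Search for an edge whose capacity is less than half the mass below it.

Top trees [2] support this search in logarithmic time per operation. They locate the centroid and maintain the minimum of capacity minus half the mass below. For the latter, each top-tree node stores its mass and, for each boundary vertex as root, the minima over edges on and off its path. These values combine in constant time. An Euler-tour tree lists the vertices of positive mass below an edge in logarithmic time each.

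If such an edge exists, the vertices $S$ below it form the lighter part. By (3.7), $w_k(S,S')\le m(S)$, as required.

Suppose that no such edge exists. Any tree cut separating $S$ from $S'$ separates one of these sets entirely from the root. That set lies below the cut edges, so the cut has capacity at least $\frac12\min\{m(S),m(S')\}$. Theorem 3.1(a) and (3.7) now give

$$4w_k(S,S')\ge\Big(\frac1{2\alpha}-\frac2B\Big)\min\{m(S),m(S')\}\ge\frac{\min\{m(S),m(S')\}}{4\alpha}.$$

This is the certificate in (S3).

Altogether there are $nQB^{O(1)}$ elementary operations and operations of Theorem 3.1. All prices, counters and capacities are polynomially bounded multiples of a common inverse-polynomial power of two. Since $nQ=n^{2-2/(d+2)}B^{O(1)}$, the theorem follows. ∎

## 4. Computational Complexity

**Theorem 4.1.** *Fix $\varepsilon>0$. Under Assumption (A), a deterministic algorithm computes the following in time $O(N^{2-2/(d+2)+\varepsilon})$:*

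(i) *the optimal value of (1.1) and integral optimal prices;*

(ii) *an integral optimal solution $(\gamma,u)$, with $u$ given explicitly.*

*The plan $\gamma$ is described by integers $\phi'_i,\psi'_j$, vectors $x'_i,y'_j\in\mathbb Z^d$, and a list of $O(N^{1+\varepsilon})$ entries. Every unlisted entry equals $a_ib_j$ if $\psi'_j-\phi'_i>\langle x'_i,y'_j\rangle$, and equals zero otherwise.*

*Proof.* **Prices and value.** Choose $\delta$ so that the factor $B^{O(1)}$ in Theorem 3.6 is at most $n^{\varepsilon/2}$. Start with $\phi=0$ and $G=W$. By Theorem 3.2, $O(\log n)$ phases give $F(\phi)-F^*<1/(n+1)$.

We round by the usual threshold argument. For $t$ uniform in $[0,1)$, the difference $\lfloor\phi_j+t\rfloor-\lfloor\phi_i+t\rfloor$ has mean $\phi_j-\phi_i$ and takes only the integer values adjacent to that mean. Since the costs are integers,

$$F(\phi)=\int_0^1F(\lfloor\phi+t\mathbf 1\rfloor)\,dt .$$

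The rounded vector is constant on each of at most $n+1$ intervals. On a longest interval, its objective is less than $F^*+1$. Both this objective and $F^*$ are integers, so the rounded vector is a minimizer.

To evaluate $F$, use Lemma 3.7 to find the arcs with $z_e>0$ leaving each vertex. It suffices to store the sums of $b_j$, $b_jy_j$ and $b_j(\phi_j-c_j^-)$ in each canonical set. This proves (i). The argument applies to every feasible geometric network.

**The plan.** There may be many routes with $z_e=0$. We make them few by a perturbation that excludes short cycles, a device familiar from isolation arguments [14]. The perturbation must not increase $d$.

Fix an integer $k\ge\max\{2,1/\varepsilon\}$. Set $Z=kN^k$ and $\xi_i=\sum_{l=0}^{k-1}(iZ)^l$. For a sufficiently large integer $\Lambda=N^{O(1)}$, put

$$x'_i=-2\Lambda x_i+\xi_i\mathbf e_1,\qquad y'_j=\Lambda y_j+j\,\mathbf e_1 .$$

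Multiply the production costs by $\Lambda^2$, and give the routes the costs

$$
\begin{aligned}
c'_{ij}&=\Lambda^2(|x_i|^2+|y_j|^2)+\langle x'_i,y'_j\rangle\\
&=\Lambda^2|x_i-y_j|^2+\Lambda(\xi_iy_{j1}-2jx_{i1})+\xi_ij .
\end{aligned}
$$

This is a geometric network in the same dimension. For large $\Lambda$, every simple residual cycle of negative original cost has negative perturbed cost. Thus every optimal flow for the perturbed network solves (1.1).

Compute optimal prices for the perturbed network, and call a route *tight* if $z_e=0$. Suppose that the tight routes contain a cycle with distinct producers $i_1,\dots,i_b$ and distinct consumers $j_1,\dots,j_b$, where $2\le b\le k$. The alternating sum of $c'$ around it vanishes. Modulo $\Lambda$, that sum is

$$\sum_{t=1}^b\xi_{i_t}(j_t-j_{t+1})=\sum_{l=0}^{k-1}Z^lA_l,\qquad A_l=\sum_{t=1}^b(j_t-j_{t+1})\,i_t^{\,l},$$

where $j_{b+1}=j_1$. The Vandermonde determinant shows that some $A_l$ is nonzero. Since every $|A_l|<Z$, the displayed sum is nonzero. Its absolute value is less than $\Lambda$ when $\Lambda$ is large enough, which is a contradiction.

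The tight graph therefore has girth greater than $2k$. By the Moore bound, it has $O(N^{1+1/k})$ edges. Range queries list these edges and compute the marginals of the routes with $z_e>0$.

By complementary slackness, it remains to saturate all arcs with $z_e>0$ and route the remaining demands through arcs with $z_e=0$. This is a feasible integral flow problem with $O(N^{1+1/k})$ arcs, including production arcs. The deterministic algorithm of [5] solves it in almost-linear time. Absorbing $\Lambda^2|x_i|^2$ and $\Lambda^2|y_j|^2$ into the prices gives the description in (ii). ∎

## 5. Application: Halfspace Range Counting

Given $N$ points and $N$ halfspaces in $\mathbb R^{d+1}$, *batched halfspace range counting* asks how many halfspaces contain each point. It includes Hopcroft's problem of detecting a point–hyperplane incidence.

The classical running time has exponent $2-2/(d+2)$; see [8] and its references. For $d=1$, the exponent $4/3$ is optimal for partitioning algorithms [11]. The next theorem shows that flexible production and capacities together encode this problem.

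**Theorem 5.1.** *Fix $d\geq1$. Suppose that, for every fixed $A$, optimal prices under Assumption (A) can be computed in time $O(\mathcal T(N))$. Then batched halfspace range counting in $\mathbb R^{d+1}$, with polynomially bounded integer coordinates and coefficients, can be solved in time $O((\mathcal T(N)+N)\log N)$.*

*Proof.* Write the points as $(y_j,t_j)$. Shift the constant term of each defining inequality by $1/2$, so that membership is unchanged and no point lies on a boundary. Sufficiently small inverse-polynomial changes of the coefficients now preserve membership.

We may therefore make the coefficient of $t$ nonzero, divide by it, round, and rescale $t$. Each halfspace, or its complement, takes the form $\{L_i(y)\le t\}$, where

$$L_i(y)=\langle\omega_i,y\rangle+\beta_i$$

has polynomially bounded integer coefficients. We treat the two groups separately, padding with producers of zero capacity as needed.

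For one group, set

$$x_i=-\omega_i,\quad p_i=2\beta_i-|\omega_i|^2,\quad a_i=2,\quad b_j=1,\quad\hat u_i=0,\quad\overline u_i=2N+1 .$$

Then $p_i+|x_i-y_j|^2=2L_i(y_j)+|y_j|^2$.

Choose any ranks $k_j$ between $1$ and the size of the group, and set $v_j=2k_j-1$. The upper production bounds cannot bind, so the consumers decouple. In one optimal plan, consumer $j$ takes two units from each of its $k_j-1$ cheapest producers and one unit from the next producer $i$.

For that pair, $0<\gamma_{ij}<a_ib_j$ and $\hat u_i<u_i<\overline u_i$. Complementary slackness forces every optimal price vector to satisfy

$$\phi_i=p_i,\qquad\psi_j=2L_i(y_j)+|y_j|^2 .$$

One price computation thus gives, for all $j$ simultaneously, the $k_j$-th smallest value among the $L_i(y_j)$. Simultaneous binary searches on the ranks find all counts $\#\{i:L_i(y_j)\le t_j\}$ with $O(\log N)$ computations. ∎

Consequently, an exponent below $2-2/(d+2)$ for optimal prices would give the same improvement for this integer range counting problem. This is a reduction and not an unconditional lower bound. It concerns prices, and we do not prove it for the optimal value alone.

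## 6. Conclusions and Outlook

In fixed dimension, with quadratic costs, product capacities and polynomially bounded integer data, optimal production transport can be solved exactly in less time than it takes to write down a dense plan. The exponent agrees, up to $\varepsilon$, with the classical exponent of a range counting problem that optimal prices already solve.

The result is asymptotic. The constants are large, the memory used may be comparable to the running time, and we report no numerical experiments. It remains to find a practical version, and to decide whether the reduction of Section 5 has an analogue when both marginals are fixed.

## Appendix A. Canonical Sets for the OPT Model

We prove Lemma 3.7 by the standard multilevel construction. Put $D=d+1$. For constant $b$, we use two facts, both with deterministic linear-time constructions.

- **Partitions** [19]. A set of $m$ points in $\mathbb R^D$ can be divided into $O(b)$ classes of size at most $m/b$. The classes are enclosed in simplices, of which any hyperplane crosses $O(b^{1-1/D})$.
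- **Cuttings** [9]. For $m$ hyperplanes, $\mathbb R^D$ can be divided into $O(b^D)$ relatively open simplices, each crossed by at most $m/b$ of the hyperplanes.

In these two statements the implied constants depend only on $D$.

Consider first a static set of at most $m_0$ records, and put $m_1=m_0^{1/(D+1)}$. We process a query one inequality at a time. There are only constantly many choices of the coordinates involved, and we build a structure for each. Let $S_l(m)$ be the total size of the canonical sets for $m$ records and $l$ inequalities. Let $Q_l(m)$ be the query cost. For $l=0$, the whole set is canonical.

If $m\le m_1$, use a cutting of the hyperplanes dual to the records. In each cell, recurse on the crossing hyperplanes. Sort the others by their position relative to the cell, and build structures for $l-1$ inequalities on the resulting sets. Then

$$S_l(m)\le O(b^D)\big(S_l(m/b)+S_{l-1}(m)\big),\qquad Q_l(m)\le Q_l(m/b)+O\big(b^D+Q_{l-1}(m)\big).$$

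For any fixed $\delta'>0$ and large enough $b$, these give $S_l(m)=O(m^{D+\delta'})$ and $Q_l(m)=O(\log^lm)$.

If $m>m_1$, use a simplicial partition. On each class, recurse and also build a structure for $l-1$ inequalities. Only the crossed classes require recursion with $l$ inequalities, so

$$Q_l(m)\le O(b^{1-1/D})\,Q_l(m/b)+O(b)\,Q_{l-1}(m).$$

The classes at each depth are disjoint. Induction on $l$ therefore gives

$$S_l(m_0)=O\big(m_0^{1+2\delta'}m_1^{D-1}\big),\qquad Q_l(m_0)=O\big(m_0^{2\delta'}(m_0/m_1)^{1-1/D}\big).$$

Both $m_1^{D-1}$ and $(m_0/m_1)^{1-1/D}$ equal $m_0^{d/(d+2)}$. The construction time obeys the same bound as the total size.

To bound the memberships of each individual record, remove the records that lie in more than twice the average number of sets. They are at most half of all records. Build a separate structure for them, and repeat. This costs a logarithmic factor.

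Finally, use the logarithmic method [4]. When a dyadic block of insertions is completed, build the static structure on its surviving records. Answer queries from the $O(\log M)$ blocks in the binary decomposition of the current insertion count. Retain older canonical sets, and remove each deleted record from every set containing it. Each record enters $O(\log M)$ blocks. Taking $\delta'=\delta/4$ proves the lemma. ∎
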